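# The Costs of Privacy and Explainability Add: Private Explainable Clustering with Near-Optimal Additive Error

Claude

*Autonomous unpublished manuscript*

## Abstract

An explainable clustering assigns points to clusters by a threshold tree with $k$ leaves. The known way to make it differentially private is to select private centers and then convert them into a tree. The resulting guarantee multiplies the additive error of privacy by the price of explainability. We show that the two costs need only add.

For at most $n$ points in the unit ball of $\mathbb R^d$ and $\varepsilon\le1$, we give $(\varepsilon,\delta)$-private algorithms running in time $\mathrm{poly}(n,d,1/\delta)$. In expectation, their trees have approximation ratio $O(k\log\log k)$ for $k$-means and $O(\log k)$ for $\ell_1$ $k$-median, matching the order of the best published non-private ratios. The additive error is $\tilde O(k/\varepsilon)$, where $\tilde O$ hides powers of $\log(nd/\delta)$.

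If centers must be released too, then for any $\lambda\ge1$ the ratio increases by an additive $O(\lambda)$ and the error becomes $\tilde O(k(1+\sqrt{d/\lambda})/\varepsilon)$. For $k$-means at ratio $O(k\log\log k)$, this is $\tilde O((k+\sqrt{kd})/\varepsilon)$, compared with $k^2\sqrt d/\varepsilon$ for the center-first guarantee. Both additive bounds are optimal up to logarithmic factors, even without explainability, when $d\ge C\log k$, $\delta\le c/(n\log n)$, and $n$ is at least the additive term.

## 1 Introduction

A clustering of sensitive data often has to meet three requirements together. Its cost should be close to optimal, its assignment rule should be readable, and its publication should not expose any individual. Explainability is known to cost a multiplicative factor, and differential privacy (DP) is known to cost an additive term. We ask how these two costs interact.

Kulkarni's report on the Algorithmist research agent [Kul26] highlights this question. Its Appendix D gives a transfer principle. Suppose a private algorithm selects centers of cost $a\cdot\mathrm{OPT}+\Gamma$, and a data-oblivious conversion turns centers into a tree while losing a factor $\alpha$. Then the tree is private and costs $\alpha a\cdot\mathrm{OPT}+\alpha\Gamma$.

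For $k$-means we have $\alpha=\Omega(k)$, and constant $a$ forces $\Gamma=\tilde\Omega(k\sqrt d/\varepsilon)$. The guarantee is therefore vacuous until the average cluster has about $k\sqrt d/\varepsilon$ points. The same appendix argues against choosing cuts privately one at a time, because composition gives errors of order $k^2$ or $k^{3/2}$. Its lower bound does not grow with $k$ or $d$, and it leaves the correct dependence open.

We determine this dependence up to logarithmic factors. Our algorithms build the tree without first publishing centers, and polylogarithmically many points per cluster, times $1/\varepsilon$, turn out to suffice.

### 1.1 Our Results

Let $q=2$ for $k$-means and $q=1$ for $k$-median, and write $D(x,y)=\|x-y\|_q^q$. A dataset $X$ is a multiset of at most $n$ points in the unit $\ell_q$ ball. Neighboring datasets differ by adding or removing one point. Throughout, $2\le k\le n$, $0<\varepsilon\le1$, $0<\delta\le1/2$, and $\log$ has base 2.

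For a center set $C$, let $\mathrm{cost}(C)=\sum_{x\in X}\min_{c\in C}D(x,c)$. Let $\mathrm{OPT}$ be its minimum over $|C|\le k$. A *threshold tree* $T$ has tests $x_i\le\theta$ and at most $k$ leaves. We write $\mathrm{cost}(T,c)$ for the cost when the points in leaf $v$ are assigned to a center $c_v$, and $\mathrm{cost}(T)=\min_c\mathrm{cost}(T,c)$. Set
$$\alpha_1=\log k,\qquad \alpha_2=k\log\log(2k).$$

**Theorem 1.1 (Upper bounds).** For $q\in\{1,2\}$ and every $\lambda\ge1$, there is an $(\varepsilon,\delta)$-DP algorithm, running in time $\mathrm{poly}(n,d,1/\delta)$, that outputs a threshold tree $T$ and leaf centers $c$ with
$$\mathbb E\,\mathrm{cost}(T)\le O(\alpha_q)\,\mathrm{OPT}+\tilde O(k/\varepsilon),$$
$$\mathbb E\,\mathrm{cost}(T,c)\le O(\alpha_q+\lambda)\,\mathrm{OPT}+\tilde O\!\left(\frac k\varepsilon\Big(1+\sqrt{d/\lambda}\Big)\right).$$

**Theorem 1.2 (Lower bounds).** There are constants $c_0,C_0>0$ such that the following holds. Let $q\in\{1,2\}$, $\lambda\ge1$, $d\ge C_0\log k$ and $\delta\le c_0/(n\log n)$. Suppose an $(\varepsilon,\delta)$-DP algorithm has expected cost at most $\lambda\,\mathrm{OPT}+\Gamma$ on every dataset.

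1. If it outputs a partition of space into at most $k$ parts, evaluated with optimal centers, and $n\ge k/\varepsilon$, then $\Gamma\ge c_0k/\varepsilon$.
2. If it outputs at most $k$ centers and $n\ge\frac k\varepsilon(1+\sqrt{d/\lambda})$, then
$$\Gamma\ge\frac{c_0k}{\varepsilon}\left(1+\frac{\sqrt{d/\lambda}}{\log n}\right).$$

> **Key Contributions and Findings**
>
> - The tree has only polylogarithmic dependence on the dimension in its additive error. The factor $\sqrt d$ is a cost of publishing centers.
> - At every ratio above a constant multiple of $\alpha_q$, and in the range of Theorem 1.2, explainable and unrestricted private clustering have the same optimal additive error up to logarithms.
> - Cuts can be chosen privately one at a time with total error nearly linear in $k$, even when the tree has depth $k-1$.

The table omits logarithmic factors in the additive terms. Its third column gives the transfer principle an optimal constant-factor selector.

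| Output | Ratio | Transfer principle [Kul26] | This paper (tight) |
|---|---|---|---|
| $k$-means tree | $O(k\log\log k)$ | $k^2\sqrt d/\varepsilon$ | $k/\varepsilon$ |
| $k$-means tree and centers | $O(k\log\log k)$ | $k^2\sqrt d/\varepsilon$ | $(k+\sqrt{kd})/\varepsilon$ |
| $k$-median tree | $O(\log k)$ | $k\sqrt d/\varepsilon$ | $k/\varepsilon$ |
| $k$-median tree and centers | $O(\log k)$ | $k\sqrt d/\varepsilon$ | $k\sqrt d/\varepsilon$ |

## 2 Explainable Clustering and Private Clustering

One line of earlier work studies *explainability without privacy*. Dasgupta, Frost, Moshkovitz and Rashtchian [DFMR20] introduced the model. The price of explainability for $k$-median is $\Theta(\log k)$ [DFMR20, GPSY23, MS23]. For $k$-means, the published bounds are $\Omega(k)$ [GJPS21, EMN22] and $O(k\log\log k)$ [GPSY23]. Duplicating points shows that these lower bounds persist under any additive error $o(n)$.

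A second line studies *privacy without explainability*. A standard approach clusters a random projection and then recovers centers in the original space [BDL+17, GKM20, DHS24]. At constant ratio, additive error $\tilde O(k\sqrt d/\varepsilon)$ is achievable for Euclidean $k$-means, even under updates [Dyn27]. Peter, Tsfadia and Ullman [PTU24] proved Euclidean clustering lower bounds that degrade smoothly with the ratio. Theorem 1.2(2) adapts their padded version of the fingerprinting method [BUV14]. We include a full proof because we need both objectives and all $\lambda$ and $\varepsilon$.

Our setting needs both guarantees. With exponential time, error $\tilde O(k/\varepsilon)$ for the tree follows from the exponential mechanism over all discretized trees. The main work here is to obtain it in polynomial time while keeping the non-private ratios.

## 3 Framework Overview

**Labels.** We first publish a rule that labels points by cluster, together with approximate distances between clusters. Each label has an *anchor*, a data point used only in the analysis. A few points are left unlabelled, and the rest have cost $O(\mathrm{OPT})$ up to a negligible term. Later approximation factors therefore do not multiply the privacy error. This stage builds on private greedy coverage [JNN21, CNX21] and on the merging step of [CGTS02].

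**Cuts.** For $k$-means, we choose a cut and a bipartition of the labels together. A point sent away from its label is a *mistake*, as in [DFMR20], and is then retired. The private set-cover analysis of [GLM+10] bounds its privacy loss independently of the depth. Our score combines the balance weights of [EMN22], the contraction of close centers in [GJPS21], and the solo/bulk tradeoff of [GPSY23]. It is linear in the bipartition, which makes private sampling efficient.

For $k$-median, we run Random Thresholds on hidden noisy medians. Only logarithmically many of the comparisons made for each label are uncertain, and only those consume privacy. Random rounding is used in a related way in [CSV25].

**Centers.** We compute private centers separately, with noise scaled to each cluster's radius as in [TCK+22]. Each leaf then selects one of them, so the errors of the tree and the centers add.

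## 4 Model and Imported Theorems

An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(X)\in E]\le e^\varepsilon\Pr[\mathcal A(X')\in E]+\delta$ for all neighbors $X,X'$ and events $E$. Replacement neighbors, used in [Kul26, Appendix D], change the parameters by constant factors. Running times count real arithmetic operations and draws from standard distributions.

**Rounding.** For the upper bounds, assume $\varepsilon\ge1/n$ and $\lambda\le d$; the other cases are trivial or follow from $\lambda=d$. Let $\eta=2^{-\lceil5\log(nd)\rceil}$ and round each coordinate up to a multiple of $\eta$. Rounded points lie in $[-1,1]^d$ and have norm at most 2. A threshold test on a rounded point is also a threshold test on the original point.

Our released centers will have norm at most 4. Thus all output costs are $O(n)$, and rounding changes them and $\mathrm{OPT}$ by $O(nd\eta)$. Put
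$$\Theta=\tfrac\eta2\mathbb Z\cap[-1,1],\qquad \mathrm{OPT}^+=\mathrm{OPT}+nd\eta.$$
Since $(\alpha_q+\lambda)nd\eta=O(1)$, it suffices to prove bounds for rounded data in terms of $\mathrm{OPT}^+$.

**Privacy conventions.** Let $L=\lceil C\ln(nd/\delta)\rceil$ for a large constant $C$, and let $\varepsilon_0=\varepsilon/(3L)$. "Whp" means with failure probability $\mathrm{poly}(n,d,L)e^{-\Omega(L)}\le\delta/n$. Such failures add $O(1)$ to the expected cost.

We call a stage *private* if it is $(O(\varepsilon),O(\delta))$-DP. There are constantly many stages, so rescaling gives $(\varepsilon,\delta)$-DP. For a fixed neighboring pair, it suffices that a stage be private given a set of earlier outputs that occurs whp under either dataset. The failure probability is then added to $\delta$.

**Imported results.** We use the Laplace, Gaussian and exponential mechanisms, group privacy, and composition [DR14]. In particular, $h$ mechanisms that are each $\varepsilon_1$-DP, with $\varepsilon_1\le1$, compose to an $(O(\varepsilon_1\sqrt{hL}+h\varepsilon_1^2),e^{-L})$-DP mechanism. We also use the Johnson–Lindenstrauss lemma, a polynomial-time constant-factor approximation for $k$-means [KMN+04], and the following theorem.

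**Theorem 4.1 (Random Thresholds [GPSY23, Theorem 1]).** Fix at most $k$ distinct centers in $[-1,1]^d$. Draw independent uniform cuts $(i,\theta)\in[d]\times[-1,1]$. Apply each cut to every leaf whose centers it separates, until each leaf contains one center. For any dataset in $[-1,1]^d$, assigning points to their leaf's center has expected $\ell_1$ cost at most $1+H_{k-1}$ times the nearest-center cost, where $H_{k-1}$ is the harmonic number.

The next lemma is the argument of [GLM+10], stated for both signs of the score.

**Lemma 4.2 (Retirement).** Consider a finite process in which all points start active. At each step, the previous choices determine a finite set of options $o$, weights $b(o)>0$ and regions $U(o)$. Let $N(o)$ count the active points in $U(o)$. An option is drawn with probability proportional to $b(o)e^{\sigma\varepsilon_0N(o)}$, for a fixed $\sigma\in\{-1,1\}$, and the points in $U(o)$ retire. The sequence of choices is $(\varepsilon,e^{-L})$-DP.

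*Proof.* Fix neighbors differing in $x$, and run the process on either one. The choices determine when $x$ would retire, whether or not it is present. After that step, the two datasets give identical conditional laws.

While $x$ is active, let $p_t$ be the conditional probability that step $t$ retires it. Switching datasets multiplies the weights of the retiring options by $e^{\pm\varepsilon_0}$ and leaves the others unchanged. The normalizer changes by the factor $1+p_t(e^{\pm\varepsilon_0}-1)$, whose logarithm has absolute value at most $2\varepsilon_0p_t$. Hence a step that $x$ survives has privacy loss at most $2\varepsilon_0p_t$. The retiring step has loss at most $\varepsilon_0$.

Since $(1-p)e^p\le1$, the sequence $\mathbf 1[x\text{ survives }t\text{ steps}]\,e^{p_1+\dots+p_t}$ is a nonnegative supermartingale starting at 1. It reaches $e^L$ with probability at most $e^{-L}$. Outside that event, the total loss is at most $\varepsilon_0(2L+1)\le\varepsilon$. ∎

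## 5 Private Labels without Private Centers

**Lemma 5.1 (Labelling).** For every integer $s\ge1$, a private algorithm running in time $\mathrm{poly}(n,d,1/\delta)$ outputs:

- a set $J$ of at most $k$ labels and a map $\phi$ from points to $J\cup\{\bot\}$;
- disjoint *core regions* $K_j$, radii $r_j\in[\eta,8]$ and budgets $W_j$, for $j\in J$;
- a metric $\rho\le8$ on $J$.

The map and the regions can be evaluated in polynomial time. Whp, the following hold for any choice of anchors $\mu_j\in X\cap K_j$.

**(a)** At most $\tilde O(k(s+1/\varepsilon))$ points have label $\bot$.

**(b)** We have $\sum_{x:\phi(x)=j}\max\{D(x,\mu_j),r_j^2\}\le W_j$ for each $j$, and $\sum_jW_j=O(\mathrm{OPT}^+)$.

**(c)** For $j\ne j'$, we have $\rho(j,j')\ge20\max(r_j,r_{j'})$ and
$$0.4\,\rho(j,j')\le\sqrt{D(\mu_j,\mu_{j'})}\le2\rho(j,j').$$

**(d)** Each $K_j$ contains at least $s$ data points, and any two of them satisfy $D(x,y)\le4r_j^2$.

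For any fixed neighbor $X'$, whp (d) also holds for the points of $X'$ in the same regions.

*Proof.* Let $\gamma=\lceil C_1L^3/\varepsilon\rceil$ and $B=C_2k(s+L^2\gamma)$ for large constants $C_1,C_2$. If $B>n$, output $J=\emptyset$. Otherwise proceed as follows. Each point contributes to $O(L)$ of the counts released below, so Laplace noise makes all of them private with error at most $\gamma/4$ whp.

*Step 1: Projection.* For $q=2$, let $\psi(x)=x$. For $q=1$, let
$$\psi(x)=\sqrt{\eta/2}\,\big(\mathbf 1[x_i>\theta]-\mathbf 1[0>\theta]\big)_{i\in[d],\,\theta\in\Theta}.$$
In both cases $\|\psi(x)-\psi(y)\|_2^2=D(x,y)$. Compose $\psi$ with a data-independent Johnson–Lindenstrauss map into dimension $d'=O(L)$, and call the result $\Pi$. With suitable scaling, whp
$$\sqrt{D(x,y)}\le\|\Pi x-\Pi y\|\le2\sqrt{D(x,y)}\qquad\text{for }x,y\in X\cup X'\cup\{0\}.\tag{1}$$
Norms in $\mathbb R^{d'}$ are Euclidean. In particular, $\|\Pi x\|\le4$.

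Choosing a random point from each optimal cluster shows that some set of at most $k$ data points has cost at most $2\,\mathrm{OPT}$. Let $e(x)$ be the distance from $\Pi x$ to their projections, and let $F_r=|\{x:e(x)>r\}|$. Then $\sum_xe(x)^2\le8\,\mathrm{OPT}$ and $F_8=0$.

*Step 2: Covering.* For $r=\eta,2\eta,4\eta,\dots,8$, run $kL$ steps of the process in Lemma 4.2 with $\sigma=1$ and unit weights. Retired points stay retired when $r$ increases. The regions are the preimages under $\Pi$ of balls of radius $2r$ centered in $(r/\sqrt{d'})\mathbb Z^{d'}\cap[-8,8]^{d'}$.

By a volume bound, each point lies in $2^{O(d')}$ such balls. The nonempty balls can be enumerated, and all other options have weight 1. Sampling therefore takes time $\mathrm{poly}(n,d,1/\delta)$.

There are $e^{O(L^2)}$ options, so whp each chosen ball covers within $\gamma$ of the maximum number of active points. If $u$ points are active, some ball covers at least $(u-F_r)/k$ of them. The next value $u'$ thus satisfies
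$$u'-F_r-k\gamma\le(1-1/k)(u-F_r-k\gamma).$$
At most $F_r+k\gamma$ points remain active after scale $r$.

*Step 3: Reduction to $k$ cells.* Suppose a chosen ball retired $u$ points. Using a noisy count shifted downward, release an integer $w\in[0,n]$ that satisfies $u-\gamma\le w\le u$ whp. List $w$ copies of each ball's center, in the order of selection, and delete the last $k\gamma$ entries.

Match the remaining entries to distinct points retired by their balls, and call these points $X_0$. Then $|X\setminus X_0|=O(kL^2\gamma)$. At most $F_r$ remaining entries come from scales above $r$. The total squared distance between matched entries and projected points is therefore
$$O\Big(n\eta^2+\sum_rr^2F_r\Big)=O(\mathrm{OPT}^+).$$

Consequently the list has $k$-means optimum $O(\mathrm{OPT}^+)$. Run a constant-factor approximation on it, and project the resulting centers $a_1,\dots,a_k$ onto the ball of radius 4. By the triangle inequality,
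$$\sum_{x\in X_0}\min_j\|\Pi x-a_j\|^2=O(\mathrm{OPT}^+).\tag{2}$$
Let $V_j$ be the preimage of the Voronoi cell of $a_j$, with ties broken by index.

*Step 4: Cores.* For all $j$ and all scales $r$, release a noisy count of $\{x\in V_j:\|\Pi x-a_j\|\le r\}$. Let $r_j$ be the least scale whose noisy count is at least $s+\gamma+1$, and let $K_j$ be that region. If there is no such scale, discard $j$.

Each core holds at least $s+1$ points of $X$, so (1) gives (d) for both $X$ and $X'$. A discarded cell holds at most $s+2\gamma+1$ points. If $r_j>\eta$, the same bound applies to the points of $V_j$ within $r_j/2$ of $a_j$.

Scan the remaining indices in nondecreasing order of $r_j$. If an already kept $j'$ has $\|a_j-a_{j'}\|\le20r_j$, give $V_j$ the label $j'$. Otherwise keep $j$ and give $V_j$ the label $j$. Let $J$ consist of the kept indices, and set $\rho(j,j')=\|a_j-a_{j'}\|$. Since $\|\Pi\mu_j-a_j\|\le r_j$, property (c) follows from (1).

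For a point with label $j$, put $\kappa(x)=(\|\Pi x-a_j\|+r_j)^2$. This bounds both $D(x,\mu_j)$ and $r_j^2$. Put $\kappa=\infty$ on discarded cells. For $x$ in an undiscarded cell $V_j$,
$$\sqrt{\kappa(x)}\le\|\Pi x-a_j\|+21r_j.$$
For all but $s+2\gamma+1$ points of that cell, $r_j\le2\|\Pi x-a_j\|+\eta$. By (2), the sum of $\kappa$ is $O(\mathrm{OPT}^+)$ outside a set of at most $B$ exceptional points.

*Step 5: Trimming.* The exceptional points are not publicly identified, so we remove the expensive ones by a public rule. Let $\tau$ be the least power of 2 in $[\eta^2,256]$ for which a noisy count of $\{\kappa>\tau\}$ is at most $3B$, with default 256. Whp the value 256 qualifies, since all finite values of $\kappa$ on $X$ are at most 256. Give label $\bot$ to every point with $\kappa>\tau$. There are at most $4B$ such points, proving (a).

If $\tau>\eta^2$, then at least $2B$ points have $\kappa>\tau/2$, and at least $B$ of them are not exceptional. Hence $B\tau=O(\mathrm{OPT}^+)$. This also holds if $\tau=\eta^2$, because $B\le n$. The sum of $\kappa$ over all labelled points is therefore $O(\mathrm{OPT}^+)$.

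Finally, release
$$W_j=\sum_{x:\phi(x)=j}\kappa(x)+\mathrm{Lap}(\tau/\varepsilon)+\tau\gamma.$$
This is private because each point contributes at most $\tau$ to one sum. Whp every $W_j$ is an overestimate, and the total excess is at most $2k\tau\gamma\le2B\tau$. This proves (b). ∎

If $J=\emptyset$, the later stages output a single leaf or the center 0, and (a) bounds the cost. In utility arguments below, we condition on (a)–(d).

## 6 Growing the Tree Privately

### 6.1 $k$-means

Run Lemma 5.1 with $s=1$, and make all labelled points active. Put
$$\ell=\lceil\log(20k)\rceil,\qquad \beta=2\ln(1+\ell^2)=O(\log\log 2k).$$
The tree is built by calling $\mathrm{Grow}(J)$ at the root.

**Procedure $\mathrm{Grow}(S_0)$.** Set $S=S_0$ and $W=\sum_{j\in S_0}W_j$. While $|S|\ge2$, run the following *phase*.

1. Let $\Delta$ be the $\rho$-diameter of $S$. Choose a maximal subset of $S$ with pairwise distances greater than $\Delta/(20k)$, called the *net*, and let $m$ be its size. Assign each $j\in S$ a net label $\mathrm{rep}(j)$ within distance $\Delta/(20k)$. Call a pair *far* if its distance exceeds $\Delta/2$. Put $\Lambda=400\beta W/\Delta^2$. These choices stay fixed during the phase.

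2. While $S$ contains a far pair, do the following.
   - Let $f$ be the number of far pairs in $S$, and let $\deg(j)$ be the number of them containing $j$. Define
   $$\omega(A)=\sum_{j\in A}\Big(1+\frac m{\ell^2}\cdot\frac{\deg(j)}f\Big).$$
   - An *option* $(G,A)$ consists of a halfspace $G$, equal to $\{x_i\le\theta\}$ or $\{x_i>\theta\}$ with $\theta\in\Theta$, and a set $A\subset S$ with $1\le|A|\le|S|/2$. Its *mistakes* are the active points outside $G$ with label in $A$, and the active points inside $G$ with label in $S\setminus A$. Let $N(G,A)$ count them.
   - Draw an option with probability proportional to
   $$\exp\big(\varepsilon_0(\Lambda\,\omega(A)-N(G,A))\big).\tag{3}$$
   - Split the current node by $G$ and retire the mistakes. Call $\mathrm{Grow}(A)$ in the child inside $G$. Continue in the other child with $S\leftarrow S\setminus A$.

Every leaf ends with one label, and every active point stays in the same node as its label.

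**Lemma 6.1 (A cheap option exists).** At every step, some option satisfies $N(G,A)\le\Lambda\,\omega(A)$.

*Proof.* Group the labels of $S$ by representative. In coordinate $i$, take for each group the smallest interval containing the values $\mu_{j,i}$ of its members. A *gap* is a bounded component of the complement of these intervals. Each coordinate has fewer than $m$ gaps.

A gap $g$ of length $|g|$ splits the anchors of $S$ into two nonempty sets. Let $A_g$ be the smaller one, taking the left one in a tie. The midpoint of $g$ lies in $\Theta$. Cutting there and sending $A_g$ to its own side is an option; let $N_g$ be its number of mistakes.

*Step 1: Mistakes.* If $x$ is a mistake at a gap in coordinate $i$, the segment from $x_i$ to $\mu_{\phi(x),i}$ contains half of that gap. Gaps in one coordinate are disjoint, so their squared lengths contribute at most $4(x_i-\mu_{\phi(x),i})^2$ for this point. Summing over points and coordinates gives
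$$\sum_gN_g|g|^2\le4W.\tag{4}$$

*Step 2: One far pair.* Fix a far pair $\{u,v\}$. Let $b_i$ be the total length of the gaps separating its anchors in coordinate $i$. Then
$$|\mu_{u,i}-\mu_{v,i}|\le b_i+\sum_{j\in S}|\mu_{j,i}-\mu_{\mathrm{rep}(j),i}|.$$
By (c) and the triangle inequality,
$$\|b\|_2\ge0.2\Delta-k\cdot\frac{2\Delta}{20k}=\frac\Delta{10}.$$

In a fixed coordinate, the gaps for which $A_g$ is the left side form a prefix, and the $t$-th of them has $|A_g|\ge t$. The same holds from the right for the other gaps. Thus, summing over that coordinate,
$$\sum_g\frac1{|A_g|+m/\ell^2}\le2\sum_{t=1}^m\frac1{t+m/\ell^2}\le\beta.$$
Applying Cauchy–Schwarz in each coordinate yields
$$\sum_{g\text{ separating }u,v}\Big(|A_g|+\frac m{\ell^2}\Big)|g|^2\ge\frac{\|b\|_2^2}{\beta}\ge\frac{\Delta^2}{100\beta}.\tag{5}$$

*Step 3: Averaging.* A gap separates at most $\min\{f,\sum_{j\in A_g}\deg(j)\}$ far pairs. Averaging (5) over the $f$ far pairs therefore gives
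$$\sum_g\omega(A_g)|g|^2\ge\frac{\Delta^2}{100\beta}.$$
Comparing with (4), some gap has $N_g\le\Lambda\,\omega(A_g)$. ∎

**Lemma 6.2 (Total weight).** The sets chosen in one call $\mathrm{Grow}(S_0)$, excluding its recursive calls, satisfy $\sum\omega(A)\le9|S_0|$.

*Proof.* The chosen sets are disjoint, so $\sum|A|\le|S_0|$.

If a step reduces the number of far pairs from $f$ to $f'$, then $\sum_{j\in A}\deg(j)\le2(f-f')$. Over one phase, $\sum(f-f')/f\le H_{k^2}\le2\ell$. The degree terms in that phase thus sum to at most $4m/\ell$.

Each phase at least halves the diameter. Within $\ell$ phases of a net being chosen, all but at most one of its labels have left $S$. Each departure is counted by at most $\ell$ nets, so $\sum_{\text{phases}}(m-1)\le\ell|S_0|$. Every net has $m\ge2$, which gives $\sum_{\text{phases}}m\le2\ell|S_0|$. The degree terms therefore total at most $8|S_0|$. ∎

**Proposition 6.3 ($k$-means tree).** The algorithm is private, runs in time $\mathrm{poly}(n,d,1/\delta)$, and satisfies
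$$\mathbb E\,\mathrm{cost}(T)\le O(\alpha_2)\,\mathrm{OPT}^++\tilde O(k/\varepsilon).$$

*Proof.* *Privacy.* The weights $e^{\varepsilon_0\Lambda\omega(A)}$ and the regions defining mistakes depend only on released information. Lemma 4.2 with $\sigma=-1$ applies to the entire recursion.

*Running time.* For fixed $G$, the weight (3) is a product over labels, where the factor for $j$ depends only on whether $j\in A$. A dynamic program indexed by the number of labels processed and the number placed in $A$ computes the total weight and samples $A$. There are only $2d|\Theta|$ halfspaces.

*Cost.* By Lemma 6.1, the normalizer of (3) is at least 1. At most $2d|\Theta|k^t$ options have $|A|=t$. Hence a step violates
$$N(G,A)\le\Lambda\,\omega(A)+2L|A|/\varepsilon_0\tag{6}$$
with probability at most $\sum_{t\ge1}2d|\Theta|k^te^{-2Lt}$. Whp, (6) holds at all steps.

To bound $\mathrm{cost}(T)$, use the anchors as leaf centers. An unlabelled point costs at most 16. A point that is never a mistake costs $D(x,\mu_{\phi(x)})$. A mistake at a node with label set $S$ ends in a leaf whose label is in $S$, so it costs at most $2D(x,\mu_{\phi(x)})+8\Delta^2$. It remains to bound $\sum N\Delta^2$ over all steps.

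The calls containing a given label have sizes at most $k,k/2,k/4,\dots$. By Lemma 6.2, the first term of (6) contributes at most
$$\sum_{\text{calls}}3600\,\beta\,|S_0|\sum_{j\in S_0}W_j\le7200\,\beta k\sum_jW_j=O(\alpha_2)\,\mathrm{OPT}^+.$$
Each label belongs to at most $\log k$ chosen sets $A$, and $\Delta\le8$. The second term therefore contributes $O(kL\log k/\varepsilon_0)=\tilde O(k/\varepsilon)$. ∎

### 6.2 $k$-median

Let $h\ge L$ and $\varepsilon_1=\varepsilon/\sqrt{hL}$. Run Lemma 5.1 with $s=\lceil C_3L/\varepsilon_1\rceil$ for a large constant $C_3$. Independently for each label $j$ and coordinate $i$, draw $z_{j,i}\in\Theta$, giving $z$ probability proportional to
$$\exp\Big(-\varepsilon_1\max\big\{|\{x\in X\cap K_j:x_i<z\}|,\ |\{x\in X\cap K_j:x_i>z\}|\big\}\Big).$$
The vectors $z_j$ remain hidden.

**Lemma 6.4 (Comparing hidden medians).** Whp, $\|z_j-\mu_j\|_1\le16r_j^2$ for all $j$.

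Moreover, given the labelling, draw sets $Q_j$ of cuts independently of the data and of the $z_j$. Suppose each $Q_j$ is independent across coordinates and meets any interval of length $t$ in any one coordinate with probability at most $th/r_j^2$. Then it is private to release, for every $j$, the side of each cut in $Q_j$ on which $z_j$ lies.

*Proof.* Let $Y=X\cap K_j$. Let $I_i$ be the interval of values having at most $3|Y|/4$ points of $Y$ strictly on either side in coordinate $i$. A median of $Y$ has at most $|Y|/2$ points strictly on either side. Therefore
$$\Pr[z_{j,i}\notin I_i]\le|\Theta|e^{-\varepsilon_1(s/4-1)},$$
and this bound also holds if one point is added to the core. So whp $z_{j,i}\in I_i$ for all $i$, in both cases.

For $z\in I_i$, at least a quarter of $Y$ lies weakly on each side of $z$. Hence
$$|z-\mu_{j,i}|\le\frac4{|Y|}\sum_{x\in Y}|x_i-\mu_{j,i}|.$$
Summing over $i$ and using (d) proves the first claim, and also gives $\sum_i|I_i|\le32r_j^2$.

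For privacy, fix neighbors and let $X$ be the smaller one. Whp (d) holds for both. The extra point affects at most one core, say $K_j$. Call coordinate $i$ *uncertain* if $Q_j$ meets $I_i$. The expected number of uncertain coordinates is at most $32h$, so by a Chernoff bound there are at most $64h$ whp.

Fix all the cuts. In the other coordinates, the answers equal the same fixed string whp under both datasets. Each uncertain coordinate is a post-processing of an independent $2\varepsilon_1$-DP draw. Composition bounds their total loss by $O(\varepsilon_1\sqrt{hL}+h\varepsilon_1^2)=O(\varepsilon)$, with additive privacy parameter $O(\delta)$. ∎

**Proposition 6.5 ($k$-median tree).** For $q=1$, a private algorithm running in time $\mathrm{poly}(n,d,1/\delta)$ outputs a tree with
$$\mathbb E\,\mathrm{cost}(T)\le O(\alpha_1)\,\mathrm{OPT}^++\tilde O(k/\varepsilon).$$

*Proof.* Take $h=L$, so $s=\tilde O(1/\varepsilon)$. Let cuts arrive as a unit-intensity Poisson process on $[d]\times[-1,1]\times[0,\infty)$, whose last coordinate is time. Run Random Thresholds on the $z_j$ using these cuts. If some label $j$ is not alone in its leaf by time $L/r_j^2$, abort and output one leaf. Only cuts that split a leaf need to be generated, so this takes polynomial time.

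Let $Q_j$ be the cuts arriving by time $L/r_j^2$. The output, including the decision to abort, is determined by the comparisons in Lemma 6.4. It is therefore private.

By (c) and Lemma 6.4, whp
$$\|z_j-z_{j'}\|_1\ge(64-32)\max(r_j^2,r_{j'}^2)\qquad\text{for }j\ne j'.$$
Such a pair is still together at the earlier of its two deadlines with probability at most $e^{-32L}$. Thus whp there is no abort.

Condition on the $z_j$ and apply Theorem 4.1 to the labelled points. Their expected cost in the tree built without aborting is at most
$$(1+H_{k-1})\sum_x\|x-z_{\phi(x)}\|_1\le17(1+H_{k-1})\sum_jW_j.$$
Each of the $\tilde O(k/\varepsilon)$ unlabelled points costs $O(1)$. ∎

## 7 An Additive Transfer Principle

We first obtain centers without any explainability constraint.

**Proposition 7.1 (Centers at ratio $\lambda$).** For $q\in\{1,2\}$ and $1\le\lambda\le d$, a private algorithm running in time $\mathrm{poly}(n,d,1/\delta)$ outputs a set $C$ of at most $k$ centers, each of norm at most 4, with
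$$\mathbb E\,\mathrm{cost}(C)\le O(\lambda)\,\mathrm{OPT}^++\tilde O\big(k\sqrt{d/\lambda}/\varepsilon\big).$$

*Proof.* For $q=2$, run Lemma 5.1 with $s=\lceil\sqrt{dL/\lambda}/\varepsilon\rceil$. Let $c_j$ be the mean of $X\cap K_j$, taken as 0 if that set is empty, plus noise $\mathcal N(0,(\lambda r_j^2/d)I)$. By (d), passing to a neighbor moves at most one mean, by at most $2r_j/s$. The Gaussian mechanism is therefore private, and $\mathbb E\,D(c_j,\mu_j)\le(4+\lambda)r_j^2$.

For $q=1$, use Lemma 6.4 with $h=d/\lambda+L$, so again $s=\tilde O(\sqrt{d/\lambda}/\varepsilon)$. In each coordinate, let $Q_j$ be an independently and uniformly shifted grid of spacing $\lambda r_j^2/d$. Obtain $c_j$ by rounding $z_j$ up to these grids. This is determined by the released comparisons, and whp $D(c_j,\mu_j)\le(16+\lambda)r_j^2$.

In both cases, replace any center of norm greater than 4 by 0. This increases its distance to no data point. By (b), labelled points cost $O(\lambda)\sum_jW_j$ in expectation. Each unlabelled point costs $O(1)$, and (a) bounds their number. ∎

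**Lemma 7.2 (Combining a tree with centers).** Given a public tree $T$ and a public set $C$ of at most $k$ centers of norm at most 4, an $\varepsilon$-DP polynomial-time algorithm chooses leaf centers $c_v\in C$ with
$$\mathbb E\,\mathrm{cost}(T,c)\le8\,\mathrm{cost}(T)+2\,\mathrm{cost}(C)+O(k\log k/\varepsilon).$$

*Proof.* Fix a leaf with optimal center $y$, and let $c^*\in C$ be nearest to $y$. For a point $x$ in the leaf, with nearest center $c(x)\in C$,
$$\|x-c^*\|_q\le\|x-y\|_q+\|y-c(x)\|_q\le2\|x-y\|_q+\|x-c(x)\|_q.$$
Hence $D(x,c^*)\le8D(x,y)+2D(x,c(x))$.

In each leaf, select from $C$ by the exponential mechanism with the leaf's cost as the loss. The sensitivity is $O(1)$, so the expected excess is $O(\log k/\varepsilon)$ per leaf. Each point affects only one selection. ∎

**Proof of Theorem 1.1.** Compute $T$ by Proposition 6.3 or 6.5. Compute $C$ by Proposition 7.1, with a separate labelling, and apply Lemma 7.2. The bound on $\mathrm{cost}(T)$ is unchanged. The bound on $\mathrm{cost}(T,c)$ follows by adding the three estimates. Composition and the conventions of Section 4 complete the proof. ∎

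## 8 The Additive Terms Are Necessary

We now prove Theorem 1.2. Let $d_0=\lfloor d/2\rfloor$. Since $d\ge C_0\log k$, the Gilbert–Varshamov bound gives *tags* $u_1,\dots,u_{2k}\in\{\pm1\}^{d_0}$ at pairwise Hamming distance at least $d_0/4$.

Our points have the form $(u_j,y)$ with $y\in\{\pm1\}^{d_0}$, scaled by $(2d_0)^{-1/q}$ and padded by a zero if $d$ is odd. We work in unscaled coordinates, where $D$ is the average of the $q$-th powers of the $2d_0$ coordinate differences. Say that a center *serves* tag $j$ if the tag coordinates contribute less than $1/8$ to its cost on a point with that tag. By the triangle inequality, a center serves at most one tag.

**Proof of part 1.** Let $m=\lfloor1/\varepsilon\rfloor$, and let $R$ be a uniformly random $k$-subset of $[2k]$. The dataset has $m$ copies of $(u_j,\mathbf 1)$ for each $j\in R$, so $\mathrm{OPT}=0$.

Any partition of the $2k$ possible locations into at most $k$ parts has at least $k/2$ disjoint pairs that each lie within one part. Choose such a family $M$ as a function of the output. Every pair $P\in M$ with $P\subseteq R$ costs at least $m/8$.

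Fix a pair $P$. We have $\Pr[P\subseteq R]\ge1/6$. At most two random swaps turn $R$ into a uniform $k$-subset containing $P$, and these swaps make at most $4m$ additions or removals. Group privacy gives
$$\Pr[P\in M\mid P\subseteq R]\ge e^{-4}\Pr[P\in M]-4m\delta.$$
Summing over fewer than $2k^2$ pairs,
$$\Gamma\ge\frac m{48}\Big(\frac{k}{2e^4}-8k^2m\delta\Big)=\Omega(k/\varepsilon),$$
because $km\delta\le n\delta\le c_0$. ∎

**Proof of part 2.** Part 1 applies to the Voronoi partition of the centers. Put
$$m=\Big\lfloor\frac{c_1\sqrt{d/\lambda}}{\varepsilon\log n}\Big\rfloor$$
for a small constant $c_1$, so that $km\le n$. If $m=0$, part 1 already suffices. Otherwise it is enough to derive a contradiction from $\Gamma\le c_2km$, where $c_2=1/2000$.

*Step 1: The input distribution.* Let $\pi=c_2/\lambda$ and $b=1-1/(8m)$. For each $j\in[k]$ and $i\in[d_0]$, draw $p_{ji}$ independently as follows.

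- With probability $1-\pi$, the coordinate is *frozen* and $p_{ji}$ is uniform in $\{\pm1\}$.
- With probability $\pi$, it is *free* and $p_{ji}$ has density $1/(\nu(1-p^2))$ on $[-b,b]$, where $\nu=\ln\frac{1+b}{1-b}\le\ln(16m)$.

Cluster $j$ consists of points $(u_j,y^{jt})$ for $t\in[m]$. Given the $p_{ji}$, the signs $y^{jt}_i$ are independent with means $p_{ji}$. Using $(u_j,p_j)$ as centers gives $\mathbb E\,\mathrm{OPT}\le2\pi km$. The algorithm's expected cost is thus at most $3c_2km$.

*Step 2: Decoding.* If exactly one center serves tag $j$, let $z^j$ be its second block of coordinates, clipped to $[-1,1]$. Otherwise let $z^j=0$. This depends only on the output.

Define the error of point $(j,t)$ as $\|y^{jt}-z^j\|_q^q/(2d_0)$, which is at most 2. In a cluster with a unique serving center, a point pays at least the minimum of its error and $1/8$. In a cluster with no serving center, each point has error $1/2$ and pays at least $1/8$. Clusters with several serving centers also have error $1/2$ per point, and are no more numerous than those with none.

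The total error is therefore at most 16 times the cost. Averaging over $j,t,i$ gives $\mathbb E|y^{jt}_i-z^j_i|^q\le96c_2$, and hence $\mathbb E|y_i^{jt}-z_i^j|\le1/4$.

*Step 3: Accuracy forces correlation.* Let $g_{ji}(p)$ be the expectation of $z^j_i$ when $p_{ji}$ is set to $p$. This is a polynomial in $p$. Let $g$ be the average of these polynomials.

A coordinate is frozen with probability at least $1/2$, and $|y-z|=1-yz$ for $y\in\{\pm1\}$ and $|z|\le1$. Step 2 thus gives $g(1)-g(-1)\ge1$. Moving $p$ from $\pm1$ to $\pm b$ changes any of the $m$ signs with probability at most $1/16$. Hence $g(b)-g(-b)\ge3/4$.

Differentiating the product distribution of the signs gives
$$(1-p^2)g_{ji}'(p)=\mathbb E\Big[z^j_i\sum_t(y^{jt}_i-p)\ \Big|\ p_{ji}=p\Big].$$
Put $Z_{jt}=\sum_iz^j_i(y^{jt}_i-p_{ji})$. Frozen coordinates contribute zero, so integrating over the free ones yields
$$\sum_{j,t}\mathbb EZ_{jt}=\frac{k\pi d_0}{\nu}\big(g(b)-g(-b)\big)\ge\frac{3k\pi d_0}{4\ln(16m)}.\tag{7}$$

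*Step 4: Privacy limits correlation.* Condition on all the $p_{ji}$, and let $F$ be the number of free coordinates in cluster $j$. Define $Z'$ like $Z_{jt}$, but run the algorithm without point $(j,t)$. That output is independent of $y^{jt}$, so $\mathbb EZ'=0$ and $\mathbb E(Z')^2\le F$. Both statistics are bounded by $2F$ in absolute value.

Applying privacy to their positive and negative parts gives
$$\mathbb EZ_{jt}\le\tfrac12(e^\varepsilon-e^{-\varepsilon})\,\mathbb E|Z'|+4F\delta\le2\varepsilon\sqrt F+4F\delta.$$
Remove the conditioning using $\mathbb EF=\pi d_0$, and compare with (7):
$$\frac{3\pi d_0}{4\ln(16m)}\le m\big(2\varepsilon\sqrt{\pi d_0}+4\pi d_0\delta\big).$$
Since $m\le n$ and $\delta\le c_0/(n\log n)$, the term containing $\delta$ is at most one third of the left side. Thus
$$m\ge\frac{\sqrt{\pi d_0}}{4\varepsilon\ln(16m)},$$
which contradicts the definition of $m$ when $c_1$ is small enough. ∎

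## 9 Limitations

**Constants and running time.** We have not optimized the logarithmic factors or the degree of the running time, and we have not implemented the algorithms. The running time is polynomial in $n$ and $d$ when $\delta$ is inverse polynomial.

**Approximation ratios.** The $k$-median ratio is optimal up to a constant, but it does not retain the exact factor $1+H_{k-1}$. The $k$-means ratio exceeds the $\Omega(k)$ lower bound by a factor $O(\log\log k)$.

**Scope.** The algorithms use central approximate DP and cover $q\in\{1,2\}$. The transfer principle of [Kul26] also applies to pure and local privacy, which we do not treat. Our lower bounds require $d\ge C_0\log k$.

## 10 Conclusion

For $k$-means and $k$-median, a private threshold tree can match the order of the best published non-private ratio with additive error $\tilde O(k/\varepsilon)$. Releasing centers at ratio $O(\alpha_q+\lambda)$ adds $\tilde O(k\sqrt{d/\lambda}/\varepsilon)$. In the range of Theorem 1.2, both terms are necessary for $\lambda\ge\alpha_q$, even without explainability. The improvement comes from building the tree and the centers separately, so that the tree never amplifies the noise in the centers.
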